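# A Short Convergence Proof for Variance Reduced Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the two convergence theorems of Berahas, Shi, Yi and Zhou for `SVR-SQP`, a variance reduced method for equality constrained finite-sum problems. We compare the noise in the search directions of one outer iteration with the size of the exact directions. One scalar inequality then shows that the merit function itself decreases in expectation, so no Lyapunov function is needed. The proof is self-contained, treats both constant and adaptive step sizes, and covers all batch sizes and inner loop lengths allowed in the original theorems.

## 1 Introduction

We study a method for problems of the form

$$\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f_i:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and need not be convex. When $N$ is large, it is natural to run sequential quadratic programming (SQP) with sampled gradients, as in [2]. Berahas, Shi, Yi and Zhou [3] combined this framework with the SVRG gradient estimator [5]. Their main results, [3, Theorems 4.12 and 4.19], give convergence rates for the resulting method, `SVR-SQP`, with constant and with adaptive step sizes.

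The proofs in [3], which are the only ones we know of, follow the unconstrained analysis in [9]. A multiple of the squared distance to the reference point is added to the merit function. The multipliers are defined by a backward recursion with a free parameter, and the recursion is then solved and estimated. This is done once for each step size rule.

Other arguments are available for problems without nonlinear equality constraints. Allen-Zhu and Hazan [1] bound the total variance in an outer iteration by subdividing it and applying a mirror descent inequality. Li and Li [7] show directly that the objective decreases; see also [4], where the batch size is at least the square of the inner loop length. That regime excludes the small batches and long inner loops of [3, Theorem 4.12] (see Remark 4.5).

Our proof borrows three ideas. Bounding the total variance of an outer iteration is from [1], and working with the unmodified objective is from [7]. The third is to split a sum of stochastic steps into its conditional means and a martingale, a standard device in the analysis of local stochastic gradient methods; see, e.g., [6, Lemma 4].

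### 1.1 Contributions

- **Proof.** Both theorems follow in a few lines from two elementary lemmas. These replace the Lyapunov function, both recursions and the eleven supporting lemmas in [3]. We also prove the facts about SQP steps that [3] imports from [2].
- **Statements.** The rates are those of [3], with explicit constants that do not depend on $N$ or on the batch size. For adaptive step sizes, the proof also permits longer inner loops (Table 1).

**Table 1.** Upper limits on the inner loop length $S$, in the notation of Section 4. Here $b<N^\gamma$, and $C_0,C_1$ are positive quantities specified in [3].

| Step size | [3] | This paper |
|---|---|---|
| Constant | $N^{3\gamma/2}/(\mu_0(b+C_0))$ | $N^{3\gamma/2}/(\mu_0 b)$ |
| Adaptive | $N^{\gamma/2}/(K+C_1)$ | $N^{\gamma}/(K\sqrt b)$ |

### 1.2 Organization

Sections 2 and 3 recall the assumptions and the algorithm. Section 4 contains the proof, and Section 5 concludes. Appendix A, which the proof does not use, matches our statements with the wording in [3].

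### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $g:=\nabla f$ and $J:=\nabla c^T$. The iterates are $x_{k,s}$, where $k\ge0$ counts outer iterations, $s\in\{0,\dots,S-1\}$ counts inner iterations, and $x_{k+1,0}:=x_{k,S}$. Subscripts indicate evaluation at an iterate, as in $g_{k,s}=g(x_{k,s})$. A bar marks a quantity computed from sampled gradients.

## 2 Assumptions and Algorithm Preliminaries

The problem class is that of [3].

**Assumption 2.1.** All iterates lie in an open convex set $\mathcal X$ on which $f$, $g$, $c$ and $J$ are bounded, with $\|c\|_1\le\kappa_c$ and $JJ^T\succeq\kappa_\sigma^2I$ for some $\kappa_c,\kappa_\sigma>0$. Each $\nabla f_i$ is $L$-Lipschitz. Each $\nabla c_i$ is Lipschitz, and these $m$ Lipschitz constants sum to $\Gamma$.

In iteration $(k,s)$ the method draws a mini-batch $I_{k,s}$ of size $b$ and forms

$$\bar g_{k,s}:=g_{k,0}+\frac1b\sum_{i\in I_{k,s}}\big(\nabla f_i(x_{k,s})-\nabla f_i(x_{k,0})\big). \tag{2.1}$$

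Let $\mathbb E_{k,s}$ denote expectation given everything determined before this draw. The error $\bar g_{k,s}-g_{k,s}$ is a sample mean minus a population mean, for a population of vectors of norm at most $L\|x_{k,s}-x_{k,0}\|$. Under uniform sampling, with or without replacement, the variance of a sample mean is at most $1/b$ times that of the population. Hence

$$\mathbb E_{k,s}[\bar g_{k,s}]=g_{k,s},\qquad \mathbb E_{k,s}\|\bar g_{k,s}-g_{k,s}\|^2\le\frac{L^2}{b}\|x_{k,s}-x_{k,0}\|^2. \tag{2.2}$$

No other property of the sampling is used.

## 3 Stochastic Variance Reduced Sequential Quadratic Programming

We describe one inner iteration of `SVR-SQP` [3, Algorithm 1], omitting the subscript $(k,s)$. The search direction $\bar d$ and multiplier $\bar y$ solve

$$H\bar d+J^T\bar y=-\bar g,\qquad J\bar d=-c. \tag{3.1}$$

**Assumption 3.1.** The symmetric matrices $H_{k,s}$ are chosen independently of the sampling, and $H_{k,s}$ is fixed before $I_{k,s}$ is drawn. There are $\kappa_H,\zeta>0$ such that $\|H_{k,s}\|\le\kappa_H$, and $w^TH_{k,s}w\ge\zeta\|w\|^2$ whenever $J_{k,s}w=0$.

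Assumptions 2.1 and 3.1 make (3.1) nonsingular. The merit function and the reduction in its linear model are

$$\phi(x,\tau):=\tau f(x)+\|c(x)\|_1,\qquad \Delta l(x,\tau,g,d):=-\tau g^Td+\|c(x)\|_1 .$$

Fix $\sigma,\epsilon_\tau\in(0,1)$. The trial value $\bar\tau^{trial}\in(0,\infty]$ is defined by requiring that, for $\tau>0$,

$$\tau\le\bar\tau^{trial}\iff \Delta l(x,\tau,\bar g,\bar d)\ge\tau\max\{\bar d^TH\bar d,0\}+\sigma\|c\|_1. \tag{3.2}$$

The merit parameter $\bar\tau$ keeps its previous value if that value is at most $\bar\tau^{trial}$. Otherwise it becomes $(1-\epsilon_\tau)\bar\tau^{trial}$. In both cases $\bar\tau\le\bar\tau^{trial}$.

The next iterate is $x+\bar\alpha\bar d$, with one of two step size rules.

- **Option I (constant).** Set $\bar\alpha=\alpha\in(0,1]$.
- **Option II (adaptive).** Given $\beta\in(0,1]$ and $\alpha_u>0$, set

$$\widehat\alpha=\beta\min\left\{\frac{\Delta l(x,\bar\tau,\bar g,\bar d)}{(\bar\tau L+\Gamma)\|\bar d\|^2},\ \alpha_u\right\},\qquad \bar\alpha=\max\left\{\min\{\widehat\alpha,1\},\ \widehat\alpha-\frac{4\|c\|_1}{(\bar\tau L+\Gamma)\|\bar d\|^2}\right\}. \tag{3.3}$$

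If $\bar d=0$, the iterate does not move, and in Option II we put $\bar\alpha=\widehat\alpha=\alpha_u\beta$.

## 4 Convergence Analysis

Assumptions 2.1 and 3.1 are in force throughout. Let $d$, $y$ and $\tau^{trial}$ be defined by (3.1) and (3.2) with the true gradient $g$ in place of $\bar g$. We call

$$u:=\bar d-d$$

the *noise* in the search direction.

### 4.1 General results

We first collect three deterministic facts about a single step. Versions of them are standard in stochastic SQP [2, 8].

**Lemma 4.1.** *Let $\tau>0$. The following hold in every iteration.*

*(a) There is a constant $\kappa>0$, depending only on $\tau,\sigma,\zeta,\kappa_H,\kappa_c,\kappa_\sigma$, such that*

$$\Delta l(x,\tau,g,d)\ge\kappa\|d\|^2\ \text{ if }\tau\le\tau^{trial},\qquad \Delta l(x,\tau,\bar g,\bar d)\ge\kappa\|\bar d\|^2\ \text{ if }\tau\le\bar\tau^{trial}.$$

*(b) Given $H$ and $J$, the noise $u$ is a linear function of $\bar g-g$. It satisfies $\zeta\|u\|\le\|\bar g-g\|$ and $|g^Tu|\le\kappa_H\|d\|\|u\|$.*

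*(c) If $0\le\bar\alpha\le1$, then*

$$\phi(x,\tau)-\phi(x+\bar\alpha\bar d,\tau)\ge\bar\alpha\big(\Delta l(x,\tau,g,d)-\tau g^Tu\big)-\tfrac12(\tau L+\Gamma)\bar\alpha^2\|\bar d\|^2 .$$

*Proof.* (a) Write $d=w+v$ with $Jw=0$ and $v\in\operatorname{Range}(J^T)$. Since $Jv=-c$, we have $\|v\|^2\le\kappa_c\|c\|_1/\kappa_\sigma^2$. Since $\zeta\|w\|^2\le w^THw=d^THd-v^TH(d+w)$, we also have

$$\zeta\|d\|^2=\zeta\|w\|^2+\zeta\|v\|^2\le d^THd+(2\kappa_H+\zeta)\|v\|\|d\| .$$

Put $\kappa_v:=(2\kappa_H+\zeta)^2\kappa_c/(\zeta\kappa_\sigma^2)$. Young's inequality and then (3.2) give

$$\zeta\|d\|^2\le2d^THd+\kappa_v\|c\|_1\le\max\{2/\tau,\ \kappa_v/\sigma\}\,\Delta l(x,\tau,g,d).$$

The same argument applies to $(\bar g,\bar d)$.

(b) Subtracting the two linear systems gives $Hu+J^T(\bar y-y)=-(\bar g-g)$ and $Ju=0$. This proves linearity, and shows that $\zeta\|u\|^2\le u^THu=-u^T(\bar g-g)$. Also, $g^Tu=-(Hd+J^Ty)^Tu=-d^THu$.

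(c) The Lipschitz conditions and $J\bar d=-c$ give

$$f(x+\bar\alpha\bar d)\le f(x)+\bar\alpha g^T(d+u)+\tfrac L2\bar\alpha^2\|\bar d\|^2,\qquad \|c(x+\bar\alpha\bar d)\|_1\le(1-\bar\alpha)\|c\|_1+\tfrac\Gamma2\bar\alpha^2\|\bar d\|^2 .$$

Add $\tau$ times the first inequality to the second. ∎

### 4.2 Merit parameter behavior

The theorems of [3] are conditional on the merit parameter settling at a sufficiently small value [3, Assumption 4.8]. We work under the same condition.

**Assumption 4.2.** For given $\bar k_\tau\ge0$ and $\bar\tau_{\min}>0$, all expectations are conditioned on the event

$$\bar\tau_{k,s}=\bar\tau_{\min}\le\tau^{trial}_{k,s}\quad\text{for all }k\ge\bar k_\tau\text{ and all }s,$$

and (2.2) remains valid for $k\ge\bar k_\tau$ under this conditioning.

From now on we write

$$\tau:=\bar\tau_{\min},\qquad K:=\tau L+\Gamma,\qquad q:=\frac{L}{\zeta K},\qquad \Delta_{k,s}:=\Delta l(x_{k,s},\tau,g_{k,s},d_{k,s}).$$

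We also write $\phi(x):=\phi(x,\tau)$ and $\phi_{\inf}:=\inf_{\mathcal X}\phi$, and let $\kappa$ be any constant for which Lemma 4.1(a) holds. Both theorems assert, for a suitable $\nu>0$ and all $k\ge\bar k_\tau$, that

$$\mathbb E\left[\frac{1}{(k-\bar k_\tau+1)S}\sum_{j=\bar k_\tau}^{k}\sum_{s=0}^{S-1}\Delta_{j,s}\right]\le\frac{KN^\gamma\big(\mathbb E[\phi(x_{\bar k_\tau,0})]-\phi_{\inf}\big)}{(k-\bar k_\tau+1)S\,\nu\, b}. \tag{4.1}$$

Fix an outer iteration with index at least $\bar k_\tau$, drop that index, and define

$$P:=\sum_{s=0}^{S-1}\mathbb E[\Delta_s],\qquad D:=\sum_{s=0}^{S-1}\mathbb E\|d_s\|^2,\qquad U:=\sum_{s=0}^{S-1}\mathbb E\|u_s\|^2 .$$

Summing over outer iterations shows that (4.1) follows from

$$\mathbb E[\phi(x_0)-\phi(x_S)]\ge\frac{\nu b}{KN^\gamma}\,P. \tag{4.2}$$

**Lemma 4.3.** *Under Assumption 4.2, the quantities $P,D,U$ are finite, $\mathbb E_s[u_s]=0$, $\kappa D\le P$, and*

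$$U\le\frac{q^2K^2}{b}\sum_{s=0}^{S-1}\mathbb E\|x_s-x_0\|^2. \tag{4.3}$$

*If all step sizes are at most a constant $a\le1$, then*

$$\mathbb E[\phi(x_0)-\phi(x_S)]\ge\sum_{s=0}^{S-1}\mathbb E\big[\bar\alpha_s(\Delta_s-\tau g_s^Tu_s)\big]-\tfrac12Ka^2(D+U). \tag{4.4}$$

*Proof.* Lemma 4.1(a) gives $\kappa\|d_s\|^2\le\Delta_s\le\tau\|g_s\|\|d_s\|+\kappa_c$. Thus $d_s$ and $\Delta_s$ are bounded, and $\kappa D\le P$. Since $\zeta\|u_s\|\le\|\bar g_s-g_s\|\le2L\|x_s-x_0\|$, induction on $s$ shows that $u_s$ is bounded too.

Lemma 4.1(b) and (2.2) give $\mathbb E_s[u_s]=0$ and (4.3). In particular, $\mathbb E\|\bar d_s\|^2=\mathbb E\|d_s\|^2+\mathbb E\|u_s\|^2$. Summing Lemma 4.1(c) over $s$ now gives (4.4). ∎

It remains to bound $U$ in terms of $D$. We do so by writing $x_s-x_0$ in (4.3) as a sum of steps.

### 4.3 Constant step size analysis

**Theorem 4.4** (cf. [3, Theorem 4.12]). *Suppose Assumption 4.2 holds, and let*

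$$0<\mu_0\le\min\left\{K,\ \frac{\min\{1,\kappa\}}{1+4q^2}\right\}.$$

*Let $\gamma\in(0,1]$ and $b\le N^\gamma$, and run Option I with*

$$\alpha=\frac{\mu_0b}{KN^\gamma},\qquad S\le\frac{N^{3\gamma/2}}{\mu_0b}.$$

*Then (4.1) holds with $\nu=\nu_0:=\mu_0/2$.*

*Proof.* The choice of parameters gives $\alpha\le1$ and

$$K\alpha\le\mu_0,\qquad \frac{(K\alpha)^2S}{b}\le\mu_0,\qquad \frac{(K\alpha)^3S^2}{b}\le\mu_0. \tag{4.5}$$

We have $x_s-x_0=\alpha\sum_{t<s}d_t+\alpha\sum_{t<s}u_t$. Apply the Cauchy–Schwarz inequality to the first sum. The terms of the second are martingale differences, so their second moments add. Hence

$$\mathbb E\|x_s-x_0\|^2\le2\alpha^2(SD+U). \tag{4.6}$$

Substituting into (4.3), multiplying by $K\alpha$ and using (4.5), we obtain

$$K\alpha U\le2q^2\mu_0\,(D+K\alpha U).$$

Since $2q^2\mu_0\le\frac12$, it follows that $K\alpha U\le4q^2\mu_0D$. Finally, $\mathbb E[g_s^Tu_s]=0$, so (4.4) gives

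$$\mathbb E[\phi(x_0)-\phi(x_S)]\ge\alpha P-\tfrac\alpha2(K\alpha D+K\alpha U)\ge\alpha P-\tfrac\alpha2\mu_0(1+4q^2)D\ge\tfrac\alpha2P,$$

where the last step uses $\kappa D\le P$. This is (4.2). ∎

**Remark 4.5.** It is essential that $U$ carries no factor $S$ in (4.6). Applying Cauchy–Schwarz to the whole displacement would require $(K\alpha S)^2/b$ to be bounded by a constant. For the longest inner loops in Theorem 4.4, this quantity is of order $N^\gamma/b$.

### 4.4 Adaptive step size

An adaptive step size is correlated with the noise, so cancellation is no longer available. The inner loops are shorter, however, and Cauchy–Schwarz suffices. Let $\alpha_l:=\min\{\kappa/K,\alpha_u\}$.

**Theorem 4.6** (cf. [3, Theorem 4.19]). *Suppose Assumption 4.2 holds, and let*

$$0<\mu_1\le\min\left\{1,\ \frac{K}{\max\{1,\alpha_u,2q\alpha_u\}},\ \frac{\alpha_l\kappa}{2\alpha_u^2(1+2\tau\kappa_Hq/K)}\right\}.$$

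*Let $\gamma\in(0,1]$ and $b\le N^\gamma$, and run Option II with*

$$\beta=\frac{\mu_1b}{KN^\gamma},\qquad S\le\frac{N^{\gamma}}{K\sqrt b}.$$

*Then (4.1) holds with $\nu=\nu_1:=\alpha_l\mu_1/2$.*

*Proof.* Put $a:=\alpha_u\beta$ and $r:=q\alpha_u\mu_1/K$. The choice of parameters gives $\beta\le1$, $a\le1$ and

$$Ka\le\alpha_u\mu_1,\qquad \frac{qKaS}{\sqrt b}\le r\le\frac12 .$$

Since $\widehat\alpha_s\le a\le1$, rule (3.3) selects $\bar\alpha_s=\widehat\alpha_s$. By Lemma 4.1(a), this value lies in $[\alpha_l\beta,a]$.

By Cauchy–Schwarz, $\mathbb E\|x_s-x_0\|^2\le a^2S(D+U)$. Thus (4.3) gives $U\le r^2(D+U)$, and therefore $U\le4r^2D\le D$. By (4.4), Lemma 4.1(b) and Cauchy–Schwarz again,

$$\begin{aligned}\mathbb E[\phi(x_0)-\phi(x_S)]&\ge\alpha_l\beta P-a\tau\kappa_H\sqrt{DU}-Ka^2D\\&\ge\alpha_l\beta P-\beta\alpha_u^2\mu_1\,(1+2\tau\kappa_Hq/K)\,D\ \ge\ \tfrac12\alpha_l\beta P.\end{aligned}$$

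This is (4.2). ∎

Both theorems imply convergence of the first-order stationarity measure.

**Corollary 4.7.** *Under the conditions of either theorem, (4.1) holds with $\Delta_{j,s}$ replaced by*

$$\kappa_H^{-2}\|g_{j,s}+J_{j,s}^Ty_{j,s}\|^2+\|c_{j,s}\|$$

*and the right-hand side multiplied by $\kappa^{-1}+\sigma^{-1}$. The expectations of these quantities are therefore summable and tend to zero.*

*Proof.* We have $\|g+J^Ty\|^2=\|Hd\|^2\le\kappa_H^2\Delta/\kappa$ by Lemma 4.1(a), and $\|c\|\le\|c\|_1\le\Delta/\sigma$ by (3.2). ∎

## 5 Final Remarks

The guarantees for `SVR-SQP` come from two bounds that close on each other. The noise is controlled by the distance to the reference point, and that distance is controlled by the exact directions and the noise. Combining them over one outer iteration leaves a linear inequality in $U$. The constraints enter only through Lemma 4.1, and the adaptive rule only through the interval that contains its step sizes. As in [3], the results are conditional on Assumption 4.2 and do not address iterations before the merit parameter settles.

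## Appendix A. Comparison with the Statements in [3]

**The Lyapunov coefficients.** Besides (4.1), the theorems in [3] record a bound $\Lambda_{\min}:=\min_s\Lambda_s\ge\nu b/(KN^\gamma)$ on coefficients that arise in their proofs. We do not need these coefficients, but we check for completeness that this bound also holds with our $\nu_0$ and $\nu_1$ when $\mu_0$ and $\mu_1$ are small enough.

Let $\kappa_l:=\kappa/\tau$ and $z:=KN^{-\gamma/2}\le K$. Constants hidden in $O(\cdot)$ are independent of $N,b,\gamma,S,\mu_0,\mu_1$. In both theorems, $\lambda_S=0$ and $\lambda_s=(1+\rho)\lambda_{s+1}+h$, so $0\le\lambda_s\le She^{S\rho}$.

For Option I,

$$\rho=\alpha z+\frac{\alpha^2L^2}{\kappa_lb\zeta},\qquad h=\frac{K\alpha^2L^2}{2\kappa_lb\zeta},\qquad \frac{\Lambda_s}{\alpha}=1-\frac{K\alpha}{2\kappa}-\frac{\lambda_{s+1}}{\kappa}\Big(\alpha+\frac1z\Big).$$

Here $S\alpha z\le1$ and $S\alpha^2/b\le\mu_0z/K^3$. Hence $S\rho=O(1)$, $\lambda_s=O(\mu_0z)$ and $\Lambda_s/\alpha=1-O(\mu_0)$.

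For Option II, with $\kappa_d$ a further problem constant,

$$\rho=z+\Big(1+\frac1z\Big)\frac{\alpha_u^2\beta^2L^2}{\kappa_lb\zeta},\qquad h=\frac{\alpha_u\tau L^2}{2b}\Big(\kappa_H\kappa_d+\frac{\beta^2}{\zeta}\Big),$$

$$\frac{\Lambda_s}{\beta}=\alpha_l-\frac{\alpha_u\beta}{2}\Big(1+\frac{\kappa_H\kappa_d}{\kappa_l}\Big)-\lambda_{s+1}\Big(1+\frac1z\Big)\frac{\alpha_u^2\beta}{\kappa}.$$

Here $\beta/b=\mu_1z^2/K^3$, and the range of $S$ in [3] gives $Sz\le1$. Hence $S\rho=O(1)$, $\lambda_s=O(1/(bz))$ and $\Lambda_s/\beta=\alpha_l-O(\mu_1)$.

For small $\mu_0$ and $\mu_1$ we obtain $\Lambda_{\min}\ge\alpha/2$ and $\Lambda_{\min}\ge\alpha_l\beta/2$, respectively, as required.

**The conditional variance bound.** Assumption 4.8 of [3] displays only unbiasedness under the conditioning, but the proofs there use both parts of (2.2) under it. Assumption 4.2 makes this explicit. If only unbiasedness of $\bar g_s$ is assumed, the pointwise bound $\|\bar g_s-g_s\|\le2L\|x_s-x_0\|$ gives all our results with $q$ replaced by $2\sqrt b\,q$. The constants then depend on $b$, as the choice of $\mu_0$ in [3] does.

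**The conditioning on the past.** We have taken $\mathbb E_s$ to condition on the whole history. If it conditions only on $(x_0,x_s,H_s)$, the only step affected is the derivation of (4.6), and that bound still holds. Write $\|\cdot\|_*:=(\mathbb E\|\cdot\|^2)^{1/2}$. Then

$$\|x_{s+1}-x_0\|_*^2\le\big(\|x_s-x_0\|_*+\alpha\|d_s\|_*\big)^2+\alpha^2\|u_s\|_*^2 .$$

By induction, $\|x_s-x_0\|_*\le\alpha\sum_{t<s}\|d_t\|_*+\alpha\big(\sum_{t<s}\|u_t\|_*^2\big)^{1/2}$, which implies (4.6).
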